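# Minimax Regret of Multi-User Reinforcement Learning with Arbitrarily Time-Varying Transitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $m$ simultaneous users of a Markov decision process with $S$ states, $A$ actions and $H$ frames. Its transitions and rewards follow an arbitrary sequence, fixed in advance, over $K$ episodes. Only the users' trajectories are observed, and regret is measured against the best fixed Markov policy. One user is known to need a number of episodes exponential in $H$. We show that a polynomial population removes this barrier, and we determine the resulting regret.

With independent channel noise, the minimax regret per user is
$$\tilde\Theta\big(H\min\{K,\ \sqrt{SHK}+SAHK/m\}\big),$$
where the lower bound requires $S\ge5$, $A\ge 2$ and $\min\{H,SA\}\gtrsim\log(KmH)$. With common channel noise, $H\lceil(SAH)^{1/\alpha}\rceil+1$ users achieve regret $\mathrm{poly}(S,A,H)\,K^{1/(2-\alpha)}$. For every $\alpha\in(0,1)$, this exponent is optimal among bounds with a polynomial pre-factor.

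The algorithm for independent noise extends to multi-class restless multi-action bandits with hard per-frame budgets, including adaptive video streaming. Our algorithms enumerate the comparison policies, so they are computationally efficient only when there are few such policies.

**KEYWORDS.** Reinforcement learning, adversarial transitions, restless bandits, minimax regret, wireless edge networks.

## 1 INTRODUCTION

A wireless access point serves many users at once, and its channels may behave differently during every video. Xiong, Qin, Li, Singh and Li [15] model this system as a finite-horizon restless multi-action bandit. They motivate learning by parameters that are unknown and vary with time, and they stress that no simulator is available. Their regret analysis, however, concerns one fixed transition kernel.

There is a serious obstacle to dropping that assumption. If transitions change arbitrarily between episodes, a learner who sees only its own trajectory suffers regret $\Omega(\min\{K,\sqrt{2^HK}\})$ [12]. Guarantees with polynomial dependence on $H$ therefore typically limit the total amount of change [6, 11], or reveal the change after each episode [8].

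The planning analysis in [15] uses a resource that its learning analysis leaves aside: each class contains many users with the same dynamics. We ask whether these users can take the place of a simulator. They cannot simply estimate the current kernel. If in every frame one of two actions, chosen at random, leads to a dead end, then the surviving population halves in expectation in every frame. Surveying the episode would take exponentially many users.

We show that the users need not survey it. In Section 4, they draw policies independently from an exponential-weights distribution. Every other policy is then replayed on the outcomes they recorded. Most policies under the current distribution can be replayed to the end, and the rest are scored optimistically. This gives regret $\tilde O(H\sqrt{SHK}+H\cdot SAHK/m)$ per user, with no bound on the variation of the environment. The method also handles hard budgets and several classes.

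When users share the channel realization, Section 5 removes the term linear in $K$ without increasing the population as $K$ grows. Reserve users follow a leader and disperse whenever it leaves the territory covered by the previous group. The regret exponent becomes $1/(2-\alpha)$, where $\alpha$ is roughly $\log(SAH)/\log m$.

Section 6 proves the matching lower bounds for general arms. With independent channels, the linear term is unavoidable in the range stated in the abstract. With common channels, the optimal exponent decreases continuously from $1$ to $1/2$ as the population grows. For example, a roughly quadratic population gives $K^{2/3}$ and a cubic one gives $K^{3/5}$. No polynomial population gives $\sqrt K$ with a polynomial pre-factor.

## 2 RELATED WORK

**Time-Varying Transitions.** Abbasi-Yadkori et al. [1] showed that adversarial transitions are computationally hard even with full information. Tian et al. [12] and Liu et al. [8] proved exponential statistical lower bounds. Wang et al. [13] recently gave matching minimax bounds for one learner. Jin et al. [6] obtain regret $\tilde O(\sqrt K+C)$, up to polynomial factors, where $C$ is the total corruption of the transitions. Mao et al. [11] bound dynamic regret under a variation budget. These last two guarantees are vacuous when the kernel changes by a constant amount in every episode. Our lower bounds use the idea of hiding a parity in the transitions [1, 12], with new constructions that hide it from an entire population.

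**Cooperative Learning and Restless Bandits.** The closest model is that of Lancewicki, Rosenberg and Mansour [7], whose "fresh" and "non-fresh" randomness correspond to our two channel models. They allow adversarial costs but keep the kernel fixed. Their agents also follow a common policy and scatter at a chosen time. Barnea, Levy and Mansour [3] show that cooperative reward-free exploration in a bounded number of phases needs exponentially many agents. Xiong and Li [14] treat restless bandits with adversarial rewards and fixed unknown transitions. We know of no earlier polynomial regret bound for a population facing arbitrary unobserved transitions.

**Tools.** Assembling artificial trajectories from logged transitions is used in offline evaluation [5, 9]. Exponential weights over optimistically evaluated policies appears in [8]. Our importance weights follow Exp3 [2] and its extension to side observations [10].

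## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Time-Varying Multi-User Model

There are $K$ episodes of $H$ frames, and all users restart from a known state in each episode. An *edge* is a triple $e=(h,s,a)$ of frame, state and action, so there are $SAH$ edges.

Users belong to $N$ known classes. For each episode $k$, class $n$ and edge $e$, there is a distribution $\nu^k_{n,e}$ of the *outcome*, which consists of a next state and a reward in $[0,1]$. These distributions are unknown and arbitrary, and are fixed before play. In the streaming model of [15], a state is a buffer level and a previous bitrate, an action is a bitrate and a resource level, and the reward is rescaled quality of experience.

In each frame a controller chooses all users' actions simultaneously and then observes their outcomes. We consider two kinds of noise.

- **Independent channels.** Every user crossing an edge receives a fresh draw.
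- **Common channels.** One independent draw is made for each $(k,n,e)$, and all class-$n$ users crossing $e$ receive it.

Conditioned on the draws, common channels are just deterministic MDPs.

### 3.2 Regret

The *basic problem* has one class, $m$ users and no shared budget. Let $\Pi$ be a finite set of deterministic Markov policies, and let $V^k(\pi)$ be the expected reward of $\pi$ in episode $k$. The regret of user $i$ is
$$\Delta_i=\max_{\pi\in\Pi}\sum_{k=1}^KV^k(\pi)-\mathbb E[\text{total reward of user }i].$$
Our upper bounds for this problem hold for every user. Our lower bounds hold for the average $\Delta=\frac1m\sum_i\Delta_i$, with $\Pi$ the set of all $A^{SH}$ deterministic Markov policies. Budgets are introduced in Sections 4.2 and 4.3.

We use the standard guarantee for exponential weights [4, Theorem 2.2]. Let $p^1$ be uniform on $\Pi$ and let $p^{k+1}\propto p^ke^{\gamma g^k}$, where the gains $g^k$ lie in an interval of length $R$ and $\gamma=R^{-1}\sqrt{8\ln|\Pi|/K}$. Then, for every sequence of gains and every distribution $q$ on $\Pi$,
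$$\sum_k\langle q-p^k,g^k\rangle\le R\sqrt{K\ln|\Pi|/2}.\tag{1}$$

## 4 POLICY DESIGN AND ANALYSIS FOR INDEPENDENT CHANNELS

### 4.1 The Replay Estimator

A *cell* consists of $U$ users, with a prescribed number from each class, and has its own per-frame budget. A *cell policy* is any deterministic rule mapping the cell's history in the current episode to a feasible joint action. Index policies are examples.

Suppose there are $m$ cells of the same composition, and let $\Pi$ be any finite set of cell policies. The basic problem is the case $N=U=1$. Give each run of a cell a *score* in a known interval of length $R$. Unless stated otherwise, the score is the total reward and $R=UH$.

**Algorithm 1** `Replay-Hedge`. Start with $p^1$ uniform. In episode $k$:

1. Each cell independently draws a policy from $p^k$ and runs it.
2. For each class and edge, list the observed outcomes in a fixed order of users.
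3. Simulate one cell under each $\pi\in\Pi$. Each simulation starts at the beginning of all lists and, whenever it needs an outcome, takes the next entry of the appropriate list.
4. If the simulation finishes, let $\hat g^k(\pi)$ be its score. If it needs an entry beyond the end of a list, let $\hat g^k(\pi)$ be the top of the score interval.
5. Set $p^{k+1}\propto p^ke^{\gamma\hat g^k}$, with $\gamma$ as in (1).

**Lemma 1.** *Condition on the episodes before $k$, and let $v^k(\pi)$ be the expected score of $\pi$. Then $\mathbb E\hat g^k(\pi)\ge v^k(\pi)$ for every $\pi$, and*
$$\mathbb E\langle p^k,\hat g^k\rangle\le\langle p^k,v^k\rangle+R\cdot NSAH\,\frac{1+\ln m}{m}.$$

*Proof.* For each pair of a class and an edge, generate an infinite tape of independent outcomes. Let the real users read these tapes in the order of step 2. This has the same law as fresh sampling, and the lists are the consumed prefixes of the tapes.

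Running $\pi$ from the start of the infinite tapes produces a run with the true law, whose expected score is $v^k(\pi)$. The estimate $\hat g^k(\pi)$ equals this score unless the run passes the end of a list. In that case the estimate is at least the score and exceeds it by at most $R$. This proves the first claim. It also proves the second when $m=1$.

Let $m\ge2$, draw $\pi\sim p^k$ independently, and fix a tape. Let $X$ be the number of its entries read by the full run of $\pi$, and let $Y$ be the length of its list. Then $Y$ is a sum of $m$ independent nonnegative variables, each with the law of $X$.

Put $\delta=(\ln m)/m$, and let $t$ be the largest integer with $\mathbb P(X\ge t)\ge\delta$. Whatever the dependence between $X$ and $Y$,
$$\mathbb P(X>Y)\le\mathbb P(X>t)+\mathbb P(Y<t)\le\delta+(1-\delta)^m\le\frac{1+\ln m}{m}.$$
A union bound over the $NSAH$ tapes finishes the proof. □

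### 4.2 The Learning Regret

**Theorem 1.** *With independent channels and any finite set $\Pi$ of cell policies,* `Replay-Hedge` *respects every cell's budget. Each cell's regret against the best fixed member of $\Pi$ is at most*
$$UH\left(\sqrt{\frac{K\ln|\Pi|}{2}}+K\cdot NSAH\,\frac{1+\ln m}{m}\right).$$
*In particular, in the basic problem with all deterministic Markov policies,*
$$\Delta_i\le H\sqrt{SHK\ln A/2}+HK\cdot SAH\,\frac{1+\ln m}{m}.\tag{2}$$

**Remark 1.** A cell has $S^U$ joint states, but the bound counts only single-user edges. No continuity, indexability or mixing condition is needed.

*Proof.* A cell's expected reward in episode $k$ is $\mathbb E\langle p^k,v^k\rangle$. By Lemma 1, its regret against $\pi$ is at most
$$\mathbb E\sum_k\big(\hat g^k(\pi)-\langle p^k,\hat g^k\rangle\big)+KR\cdot NSAH\,\frac{1+\ln m}{m}.$$
Apply (1) with $R=UH$. □

### 4.3 A Pooled Budget

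We now take the scaling of [15], with $\eta$ users per class and one budget $\eta W$ per frame, where $W$ is a positive integer. Actions have known costs in $\{0,\dots,\bar w\}$, with $\bar w\ge1$, and an idle action costs zero.

Let $\Pi$ be a finite set of single-user policies, and let $q=(q_1,\dots,q_N)$ consist of distributions on $\Pi$. Consider one user of each class $n$ running a policy drawn from $q_n$, with no budget. Write $u^k(q)$ for their expected total reward in episode $k$, and $L^k_h(q)$ for their expected total cost in frame $h$. Define
$$F^k(q)=u^k(q)-H\sum_h\big(L^k_h(q)-W\big)_+.$$

Put $m=\lfloor\frac\eta2\min\{1,W/(N\bar w)\}\rfloor$. In each class, protect two disjoint groups of $m$ users. Together the protected users can never request more than $\eta W$.

The pooled algorithm keeps a distribution $p_n^k$ for each class, and every user draws a policy independently from the distribution of its class. Whenever requests exceed the budget, unprotected users with positive requests are dropped one at a time until the rest fit. A dropped user idles for the remainder of the episode.

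After the episode, let $\hat L_h$ be the total cost of the first protected groups in frame $h$, divided by $m$. Set $\lambda_h=H\,\mathbf 1\{\hat L_h>W\}$. For each class, apply steps 2–5 of Algorithm 1 to its second protected group, treating each user as a cell. The score of a run is its reward minus $\sum_h\lambda_h\cdot(\text{its cost in frame }h)$. This lies in an interval of length $R=2\bar wH^2$.

**Theorem 2.** *With independent channels and $m\ge1$, the pooled algorithm meets the budget in every frame, and*
$$\max_q\sum_kF^k(q)-\frac{\mathbb E[\text{total reward}]}{\eta}\le 2N\bar wH^2\left(\sqrt{\frac{K\ln|\Pi|}2}+K\cdot SAH\,\frac{1+\ln m}m\right)+K\bar wH^2\sqrt{\frac Nm}.$$

**Remark 2.** With the other parameters fixed, the loss per user and episode is $O(K^{-1/2}+\eta^{-1/2})$. If $q$ meets the budget in expectation in every frame of every episode, then $F^k(q)$ is its full reward. If the environment is stationary and $\Pi$ contains all deterministic Markov policies, then $\max_qF^k(q)$ is at least the value of the $H$-frame LP relaxation of [15]. The benchmark then dominates the optimal policy.

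*Proof.* Fix an episode, condition on the past, and suppress $k$. Extend each dropped user's trajectory virtually, as though it had not been dropped. Let $\eta\tilde L_h$ be the total virtual cost in frame $h$. The virtual trajectories are independent, so their variances give
$$\mathbb E|\tilde L_h-L_h(p)|\le\tfrac{\bar w}2\sqrt{N/m},\qquad \mathbb E|\hat L_h-L_h(p)|\le\tfrac{\bar w}2\sqrt{N/m}.$$
At most $\eta(\tilde L_h-W)_+$ users are dropped in frame $h$, and each loses at most $H$. The expected reward divided by $\eta$ is therefore at least $F(p)-\frac12\bar wH^2\sqrt{N/m}$.

Let $F_\lambda(q)=u(q)-\sum_h\lambda_h(L_h(q)-W)$. Since $0\le\lambda_h\le H$, we have $F(q)\le F_\lambda(q)$. The choice of $\lambda$ gives
$$F_\lambda(p)\le F(p)+H\sum_h|\hat L_h-L_h(p)|.$$
Hence the regret of this episode against $q$ is at most
$$\mathbb E[F_\lambda(q)-F_\lambda(p)]+\bar wH^2\sqrt{N/m}.$$

The difference $F_\lambda(q)-F_\lambda(p)$ is a sum over classes of differences in expected score. The second protected groups are never dropped and are independent of $\lambda$. Thus Lemma 1 applies to each class conditionally on $\lambda$, with $SAH$ tapes. Sum over classes and episodes and use (1). □

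## 5 REINFORCEMENT LEARNING WITH COMMON CHANNELS

We return to the basic problem. It suffices to treat deterministic MDPs, since we may condition on the common draws and then average. In each episode, every policy therefore has a single *path* of $H$ edges.

### 5.1 The Learning Algorithm: `Scout-Hedge`

**Algorithm Overview.** Fix $\alpha\in(0,1)$, let $b=\lceil(SAH)^{1/\alpha}\rceil$, and assume $m\ge Hb+1$. Designate one *leader* and $H$ *squads* of $b$ scouts. Every user copies the leader's actions unless its squad has been released.

The controller maintains a set $G\subseteq\Pi$ containing the leader's policy, together with a frame $t$. All policies in $G$ are in the same state at the start of frame $t$. A squad released at that moment splits $G$ into the following parts:

- $G_\varnothing$ contains the policies whose edges in frames $t,\dots,H$ are all crossed by this squad.
- $G_e$ contains the policies for which $e$ is the first edge, from frame $t$ on, that this squad does not cross.

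**Algorithm 2** `Scout-Hedge`. Start with $p$ uniform. In each episode:

1. The leader draws $\pi_0\sim p$ and follows it. Set $G=\Pi$ and $t=1$.
2. At the start of frame $t$, release a new squad. Its members independently draw policies from $p(\cdot\mid G)$ and follow them until the episode ends.
3. Wait for the first frame $h\ge t$ in which the leader crosses an edge $e$ that this squad does not cross. Set $G=G_e$ and $t=h+1$, and return to step 2 if $t\le H$. If no such frame occurs, set $G=G_\varnothing$.
4. With $f(\pi)=1-V(\pi)/H$, put $\hat f(\pi)=f(\pi)\mathbf 1\{\pi\in G\}/p(G)$. Update $p\propto pe^{-\gamma\hat f}$.

These steps use only observed outcomes. At the end of frame $h$, the controller can trace each policy in $G$ through the squad's edges, so it knows $G_e$. All policies in $G_e$ cross $e$, so they are next in the leader's state, where the unreleased squads also stand. By induction, every edge of every policy in the final set $G$ has been crossed by some user. The values needed in step 4 are therefore known.

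### 5.2 The Learning Regret

**Theorem 3.** *Consider the basic problem with common channels, $\alpha\in(0,1)$ and $m\ge H\lceil(SAH)^{1/\alpha}\rceil+1$. With $\gamma=\big(\ln|\Pi|/((H+1)K)\big)^{1/(2-\alpha)}$,* `Scout-Hedge` *satisfies, for every user $i$,*
$$\Delta_i\le2H\,(\ln|\Pi|)^{\frac{1-\alpha}{2-\alpha}}\big((H+1)K\big)^{\frac1{2-\alpha}}.$$

For the analysis, fix an episode and condition on the past. For every pair $(G,t)$ with $G\ne\varnothing$ and $t\le H$, draw in advance an independent $b$-tuple of policies from $p(\cdot\mid G)$. This tuple is used if a squad is released at $(G,t)$.

Starting from $(\Pi,1)$, apply the splitting rule recursively to all nonempty parts. The part $G_\varnothing$ is a leaf. A part $G_e$ with $e$ in frame $h$ becomes the node $(G_e,h+1)$, which is a leaf if $h=H$. The leaves form a random partition $\mathcal P$ of $\Pi$ that is independent of $\pi_0$. The algorithm's final set is the leaf containing $\pi_0$.

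**Lemma 2.** *Every user has expected reward $\langle p,V\rangle$, and*
$$\mathbb E\sum_{G\in\mathcal P}p(G)^\alpha\le H+1.$$

*Proof.* Condition on the tuples used so far and on the leader reaching $(G,t)$. Given those tuples, the latter event is $\{\pi_0\in G\}$. So the leader's policy has law $p(\cdot\mid G)$, as does each new scout's policy. The leader and these scouts stand in the same state and have collected the same reward, so their expected totals agree. Users who are never released also collect the leader's reward, whose expectation is $\langle p,V\rangle$.

For the second claim, let $\Phi(G,t)$ be the expected sum of $(p(G')/p(G))^\alpha$ over the leaves $G'$ below $(G,t)$. We prove $\Phi(G,t)\le H+2-t$ by backward induction. The case $t=H+1$ is immediate.

Let $d_e$ be the probability that a policy drawn from $p(\cdot\mid G)$ crosses an edge $e$ of frame $t$ or later. The part $G_e$ has relative mass at most $d_e$, and it is empty unless all $b$ scouts miss $e$. By Jensen's inequality,
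$$\mathbb E\left(\frac{p(G_e)}{p(G)}\right)^\alpha\le\big(d_e(1-d_e)^b\big)^\alpha\le b^{-\alpha}\le\frac1{SAH}.$$
Descendants use tuples with larger frame indices, which are independent of the present tuple. The leaf $G_\varnothing$ contributes at most $1$. Summing over at most $SAH$ edges gives $\Phi(G,t)\le1+(H+1-t)$. □

*Proof of Theorem 3.* Assume $|\Pi|\ge2$, since otherwise the regret is zero. Given $\mathcal P$, the leader selects the leaf $G$ with probability $p(G)$. Thus $\hat f$ is unbiased, and by Lemma 2,
$$\mathbb E\sum_\pi p(\pi)\hat f(\pi)^{2-\alpha}\le\mathbb E\sum_{G\in\mathcal P}p(G)^2p(G)^{\alpha-2}\le H+1.\tag{3}$$
For $y\ge0$ we have $e^{-y}-1+y\le\min\{y,y^2\}\le y^{2-\alpha}$. Consequently,
$$\ln\sum_\pi p^k(\pi)e^{-\gamma\hat f^k(\pi)}\le-\gamma\langle p^k,\hat f^k\rangle+\gamma^{2-\alpha}\sum_\pi p^k(\pi)\hat f^k(\pi)^{2-\alpha}.$$
Summed over $k$, the left side telescopes. For any $\pi^*\in\Pi$, it is at least $-\ln|\Pi|-\gamma\sum_k\hat f^k(\pi^*)$. Taking expectations and using (3) and Lemma 2 gives
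$$\frac{\Delta_i}H\le\frac{\ln|\Pi|}\gamma+(H+1)K\gamma^{1-\alpha}.$$
Substitute the stated value of $\gamma$. □

## 6 LOWER BOUNDS

Both results concern the basic problem with all deterministic Markov policies as comparators. They hold for every controller, however it coordinates the users within an episode.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Let $\Lambda=\ln(2KmH)$, and suppose $S\ge5$, $A\ge2$ and $\min\{H,SA\}\ge320\Lambda$. With independent channels, for every controller there is a sequence of MDPs on which*
$$\Delta\ge cH\min\left\{K,\ \sqrt{SHK}+\frac{SAH\,K}{m\Lambda}\right\}.$$

**Theorem 5.** *Fix $\alpha\in(0,1]$, $\theta<1/(2-\alpha)$ and $C\ge1$. There are arbitrarily large $S$, with $A=2$, $H=O(\log S)$ and a suitable $K$, for which the following holds. For every controller of $m\le CH^C(SA)^{1/\alpha}$ users, there is a sequence of deterministic MDPs on which*
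$$\Delta>C(SAH)^CK^\theta.$$

**Remark 3.** Together with (2) and the trivial bound $HK$, Theorem 4 determines the minimax regret up to logarithms in its range. Taking $S=H$, $A=2$ and $K$ a large power of $H$ shows that, with independent channels, no polynomial population achieves $\mathrm{poly}(S,A,H)K^\theta$ for any $\theta<1$. With common channels, Theorems 3 and 5 identify the optimal exponent as $1/(2-\alpha)$.

### 6.1 Hidden Parities and Random Mazes

A *puzzle* occupies a block of consecutive frames. Its *skeleton* is a randomly chosen deterministic MDP on a set of base states, with a root and possibly an absorbing dead state. Every skeleton edge receives an independent fair bit, its *sign*.

Users enter at the root at the start of the block. A living user has state $(v,\sigma)$, where $v$ is its base state and $\sigma$ is the sum modulo two of the signs it has crossed.

Each puzzle has a secret word $x$ with one action per frame of the block. This word defines a path from the root. If the path avoids the dead state, the *target bit* $z$ is the sum modulo two of its signs. Otherwise $z$ is an independent fair bit. In the frame after the block, each living user in the puzzle is *tested*, and it wins if $\sigma=z$. A win pays a total of $R$, and nothing else pays.

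The words are drawn uniformly, once for all episodes. Skeletons and signs are redrawn independently in each episode. A puzzle is *exposed* if the path of $x$ avoids the dead state and each of its edges is crossed by some user.

In the *null model*, every target bit is replaced by an independent fair bit. The words are then independent of the entire interaction.

**Lemma 3.** *Suppose each user is tested at most once per episode. Suppose also that, given the words and all earlier episodes, it is tested with probability $Q$ under every controller. Let $\varepsilon$ be the null probability of at least one exposure in $K$ episodes. If $\varepsilon\le\min\{1,KQ\}/8$, then $\Delta\ge RKQ/4$ on some sequence of MDPs.*

*Proof.* Run the true and null models with the same words, skeletons, controller randomness and other transition randomness. Reveal a sign, equal in both models, when its edge is first crossed.

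At the test of an unexposed puzzle, either the secret path is dead or it contains an unrevealed sign. In both cases the true target bit is fair and independent of everything revealed so far. We may therefore make it equal to the null target bit. Unrevealed signs are never used again, so the two processes agree until the first exposure.

In the null model, a user wins in a given episode with probability $Q/2$. A win in episode $k$ of the true model implies one of three events:

- The user also wins in the null model.
- An exposure occurred before episode $k$, and the user is tested in episode $k$.
- The first exposure occurs in episode $k$.

Its expected number of wins is therefore at most $KQ/2+KQ\varepsilon+\varepsilon\le3KQ/4$. The fixed policy that plays the secret words wins whenever it is tested, so it expects $KQ$ wins. The random MDPs can all be drawn before play, so some realization has regret at least $RKQ/4$. □

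A *maze* of width $B$ and length $\ell$ consists of $\ell$ skeleton frames in which every edge leads to an independent uniform element of $B$ base states.

**Lemma 4.** *In the null model, condition on the history before a maze, and suppose $n_v$ users start it at base state $v$. Put $w_v=\min\{n_v,A^\ell\}$ and $M=\sum_vw_v$. Start an independent uniform word of length $\ell$ at $v$. The probability that users cross all its edges is at most*
$$w_vA^{-\ell}(1+M/B)^\ell.$$

*Proof.* After $j$ steps, group together users with the same starting base state and the same $j$ actions. Give a group of size $n$ the weight $\min\{n,A^{\ell-j}\}$. When a group splits in the next step, the weights of its parts sum to at most its own weight. Hence the total weight never exceeds $M$. Every nonempty group has weight at least $1$.

Let $I_j$ indicate that the word's first $j$ edges were all crossed. Let $Y_j$ be the total weight at the word's base state after $j$ steps. Then $I_0Y_0=w_v$.

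Condition on the first $j$ letters and maze frames, and on the users' actions through step $j+1$. Let $w(e)$ be the total weight of the new groups on edge $e$. The word's next edge $e^*$ is uniform among the $A$ edges leaving its base state, so $\mathbb E\,w(e^*)\le Y_j/A$.

If $I_{j+1}=1$, then $w(e^*)\ge1$. Each other edge has the same endpoint as $e^*$ with probability $1/B$. Given such an $e^*$, the expectation of $Y_{j+1}$ is therefore at most
$$w(e^*)+M/B\le w(e^*)(1+M/B).$$
It follows that
$$\mathbb E[I_{j+1}Y_{j+1}]\le A^{-1}(1+M/B)\,\mathbb E[I_jY_j].$$
Iterate, and note that $Y_\ell\ge1$ when $I_\ell=1$. □

### 6.2 Proof of Theorem 4

We bound the two terms separately. The larger of the two bounds implies the theorem.

**The linear term.** Set
$$B=\left\lfloor\frac{S-3}2\right\rfloor\ge\frac S6,\quad \ell=\lceil32\Lambda\rceil,\quad J=\left\lfloor\frac H{2(\ell+2)}\right\rfloor\ge1,\quad q=\min\left\{\frac1J,\frac{AB}{24m}\right\}.$$
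Use $2B$ puzzle states, an initial idle state, and absorbing winning and losing states. The winning state pays $1$ in each of the last $R=\lfloor H/2\rfloor$ frames.

Place $J$ windows of $\ell+2$ frames in the first half of the episode. In the first frame of a window, each idle user independently moves to the root of that window's puzzle with probability $q$, regardless of its action. The skeleton is a maze of width $B$ and length $\ell$. The last frame is the test, which sends each entrant to the winning or the losing state. Thus
$$Q=1-(1-q)^J\ge\frac12\min\left\{1,\frac{ABJ}{24m}\right\}\ge\frac1{24m}.$$

The number of entrants in a window is dominated by a binomial variable of mean at most $AB/24$. By the Chernoff bound, it exceeds $AB/4$ with probability at most $2^{-AB/4}$. Otherwise, Lemma 4 bounds the exposure probability by $m(1/A+1/4)^\ell\le m(3/4)^\ell$.

Under our assumptions, both $(3/4)^\ell$ and $2^{-AB/4}$ are at most $e^{-9\Lambda}\le1/(384KHm^2)$. Hence
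$$\varepsilon\le KH\big(m(3/4)^\ell+2^{-AB/4}\big)\le\frac1{192m}\le\frac Q8.$$
Since $J=\Omega(H/\Lambda)$, Lemma 3 gives $\Delta=\Omega\big(HK\min\{1,SAH/(m\Lambda)\}\big)$.

**The square-root term.** Keep the idle, winning and losing states. There are $\Omega(SH)$ pairs $(h,s)$ with $2\le h\le\lceil H/2\rceil$ and $s$ among the other states. Choose $P$ of them, where $P$ is the smaller of their number and $K$. Assign $n=\lfloor K/P\rfloor$ episodes to each pair, and let leftover episodes pay nothing.

In an episode assigned to $(h,s)$, all users idle until they are placed in $s$ at frame $h$. A fresh fair coin decides whether action 1 wins and all others lose, or the reverse. The users act simultaneously, so each wins with probability $1/2$.

The best Markov policy in hindsight chooses the better action at each pair. By Khintchine's inequality, it expects at least $n/2+\sqrt{n/8}$ wins there. Thus, on some sequence,
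$$\Delta\ge RP\sqrt{n/8}=\Omega\big(H\min\{K,\sqrt{SHK}\}\big).\qquad\square$$

### 6.3 Proof of Theorem 5

Let $\beta=1/\alpha$. Fix an integer $D\ge2$, to be chosen below, and let the integer $d$ tend to infinity. Put
$$B=2^d,\qquad\ell=d-\lceil\log_2d\rceil,\qquad r=\lceil(\beta-1)d+\sqrt d\,\rceil,\qquad\rho=2^{-r}.$$

Each episode consists of one puzzle with $A=2$ and prize $R=1$, paid in the test frame. Its skeleton has $D$ independent stages. Each stage starts at the root and has four parts.

1. **Fan.** In $d$ frames, the user's actions spell out one of the $B$ base states.
2. **Locks.** In each of $r$ frames, independently at each base state, one uniformly chosen action keeps the user in place. The other action leads to the dead state.
3. **Maze.** The user passes through a maze of width $B$ and length $\ell$.
4. **Return.** One frame sends every living user to the root.

Thus $S=2B+1$ and $H=D(d+r+\ell+1)+1=O(\log S)$. A user survives each lock frame with conditional probability $1/2$, so $Q=\rho^D$.

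Let $\bar m=CH^C(SA)^\beta=B^\beta d^{O(1)}$. Since $B/(2d)\le2^\ell\le B/d$, for large $d$ we have
$$\ell\,2^\ell\le B,\qquad\rho\bar m\le2^\ell.\tag{4}$$

**Lemma 5.** *In the null model, condition on the history before a stage, including the secret letters of earlier stages. Suppose $n\le\bar m$ living users begin the stage, and let $n'$ be the number who survive it. Let $I$ indicate that this stage's secret letters, started at the root, follow a surviving path all of whose edges are crossed. Then*
$$\mathbb E[n'I]\le e^9\,\frac{\rho^2}B\,n.$$

*Proof.* Let $n_v$ be the number of users at $v$ after the locks, so that $n'=\sum_vn_v$. Put $Z=\sum_v\min\{1,n_v2^{-\ell}\}$.

Condition on the interaction through the locks. The secret letters of this stage are independent of it, so they reach any given $v$ alive with probability $\rho/B$. Lemma 4, with $M=2^\ell Z$, and (4) show that the conditional expectation of $I$ is at most
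$$\frac\rho B\,Z\left(1+\frac{2^\ell Z}B\right)^\ell\le\frac\rho B\,Ze^Z\le\frac\rho B\,e^{2Z}.$$
Using $e^{2y}\le1+7y$ on $[0,1]$, we obtain
$$\mathbb E[n'I]\le\frac{e^2\rho}B\sum_v\mathbb E\Big[n_v\prod_{u\ne v}\big(1+7\cdot2^{-\ell}n_u\big)\Big].\tag{5}$$

Consider one lock frame. Given the past and the chosen actions, the new counts at distinct base states are independent, and each has mean half the old count. The expression in brackets is affine in each count separately. Taking its conditional expectation through one lock frame therefore just halves every count.

Let $n_v^0$ be the counts after the fan, so that $\sum_vn_v^0=n$. Going back through all $r$ lock frames, the conditional expectation of the bracket is
$$\rho n_v^0\prod_{u\ne v}\big(1+7\rho\,2^{-\ell}n_u^0\big)\le\rho n_v^0\exp\big(7\rho\bar m2^{-\ell}\big)\le e^7\rho n_v^0,$$
by (4). Substitute this into (5). □

Exposure requires $I=1$ in every stage, and it implies that some user survives the last stage. Iterating Lemma 5 shows that an episode is exposed with null probability at most $\bar m(e^9\rho^2/B)^D$. Choose
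$$K=\left\lfloor\frac1{8\bar m}\left(\frac B{e^9\rho^2}\right)^D\right\rfloor=B^{(2\beta-1)D-\beta+o(1)}.$$
Then $\varepsilon\le1/8$, and $KQ=B^{\beta(D-1)+o(1)}\ge1$ for large $d$. Lemma 3 yields a sequence of deterministic MDPs with
$$\Delta\ge B^{\beta(D-1)-o(1)}.$$
On the other hand,
$$C(SAH)^CK^\theta=B^{C+\theta((2\beta-1)D-\beta)+o(1)}.$$
The assumption on $\theta$ is equivalent to $\theta(2\beta-1)<\beta$. For a sufficiently large fixed $D$, the first exponent therefore exceeds the second. Taking $d$ large proves the theorem. □

## 7 CONCLUSION

Simultaneous users make it possible to compete with the best fixed policy under arbitrary unobserved changes in the transitions, with polynomial dependence on the model size. With independent channels, learning leaves a loss of about $H\cdot SAH/m$ per user and episode, which is unavoidable in the range of Theorem 4. With common channels, a fixed polynomial population achieves sublinear regret, with optimal exponent $1/(2-\alpha)$.

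Three limitations remain. The running time is polynomial in $|\Pi|$, and hence exponential when $\Pi$ contains all Markov policies. The common-channel result is proved for one class without a shared budget. Finally, the lower bounds use general arms, so the particular buffer dynamics of [15] may permit smaller regret.
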